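\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmrk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{An inverse theorem for low-rank Gibbs kernels\\ in multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank approximations of the Gibbs kernel $\exp(-\cC/\eta)$ make multi-marginal optimal transport tractable. They are usually derived from a sparse graphical model or from a low-rank cost. We prove a converse for all pairwise costs. If an unfolding of the kernel is entrywise within a constant factor of a matrix of rank $r\ge2$, then, after deleting $O(\log^{10}r)$ marginals, the interaction across that cut is a matrix of rank $O(\log^{10}r)$ plus a remainder of size $O(\eta\log^{10}r)$. These bounds do not depend on the number of marginals, on their size, or on the size of $\cC/\eta$. Consequently, the existence of a low-rank tensor train approximation suffices to solve the transport problem, in polynomial time for bounded ranks and in quasi-polynomial time for polynomial ranks. The approximation is never computed.
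\end{abstract}

\section{Introduction}

A discrete multi-marginal optimal transport problem asks for the cheapest coupling of $m$ probability vectors of length $n$ with respect to a cost tensor $\cC$. With entropic regularization of strength $\eta>0$, the solution is a diagonal scaling of the Gibbs kernel $\cK=\exp(-\cC/\eta)$~\cite{Benamou15}. Finding the scaling requires sums over the $n^m$ entries of $\cK$. For barycenters, Schr\"odinger bridges, incompressible flows and density functional theory, $\cC$ is a sum of pairwise terms. This gives the problem a short description, but it remains NP-hard~\cite{ABhard}.

Two kinds of structure are commonly used to evaluate the sums. The first is a graphical model with small separators~\cite{Haasler21}. The second is low rank, either of the kernel~\cite{Altschuler19} or of the cost~\cite{AB}. Str\"ossner and Kressner~\cite{SK} combine the two in a tensor network. Their error analysis applies to any tensor $\tilde\cK$ with
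\begin{equation}\label{eq:logerror}
\norm{\log\cK-\log\tilde\cK}_\infty\le\eps_{\mathsf{log}}\le1,
\end{equation}
and they also experiment with a tensor train $\tilde\cK$ computed without reference to the graph. Two questions arise. Which costs admit a low-rank $\tilde\cK$ satisfying~\eqref{eq:logerror}? If one exists, can the transport problem be solved without knowing it? Cross approximation does not settle the second question, because its quasi-optimality relies on submatrices of maximal volume in exponentially large unfoldings~\cite{Savostyanov14}.

The earlier results known to us start from a structural assumption on the cost. Altschuler and Boix-Adser\`a~\cite{AB} approximate $\cK$ when $\cC$ has constant rank and is given in factored form. Related rank bounds for softmax matrices appear in~\cite{Sui26}. Eldan~\cite{Eldan18} and Austin~\cite{Austin19} decompose Gibbs measures whose energies have few distinct gradients. Koehler, Lee and Risteski~\cite{KLR} sample from Ising models whose interaction matrices have few outlying eigenvalues. An argument in the opposite direction has to pass from a matrix to its elementwise logarithm, which can destroy low rank completely. For example, the $n\times n$ matrix with entries $(u-v)^2+t$ has rank at most three, whereas its logarithm divided by $\log t$ tends to the identity as $t\to0$.

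Our main result, Theorem~\ref{thm:inverse}, shows that this effect is confined to a few marginals. Split the marginals into two sets, with multi-indices $x$ and $y$. Suppose that~\eqref{eq:logerror} holds and that the corresponding unfolding of $\tilde\cK$ has rank $r\ge2$. If the cost is pairwise, then
\[
\cC(x,y)=f(x)+g(y)+(\text{edges incident to at most $w$ marginals})+B(x,y)+E(x,y),
\]
where $\rank B\le w$, $\norm{E}_\infty\le w\eta$ and $w=O(\log^{10}r)$. Thus, up to the remainder $E$, a small separator combined with a low-rank interaction is the only source of a low-rank Gibbs kernel. The bound on $w$ involves nothing but $r$. This matters for optimal transport, where $n$ is large and $\cC/\eta$ is unbounded as the regularization is removed.

Theorem~\ref{thm:solver} addresses the second question. It provides a randomized algorithm that is correct for every pairwise cost and whose running time is controlled by the best $\tilde\cK$ in a prescribed tensor train or tree format. For quadratic costs whose kernels have low rank on the convex hulls of the supports, the running time is polynomial even in the rank.

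Section~\ref{sec:setting} introduces the problem and our notion of rank. Section~\ref{sec:binary} proves a rank lower bound for binary variables. In Section~\ref{sec:inverse}, we deduce the inverse theorem from this bound. The algorithm is analyzed in Section~\ref{sec:algorithm}, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$, the functions $\exp$ and $\log$, and the relation $\le$ are understood entrywise. The smallest singular value of a square matrix is $\sigma_{\min}$. The $k$th marginal of a tensor $\cP$ is $r_k(\cP)$, and its entropy is $H(\cP)=-\sprod{\cP}{\log\cP}$. A \emph{cut} is a partition $[m]=I\cup J$. The unfolding $\cK^I$ arranges the entries of $\cK$ in a matrix with rows $x\in[n]^I$ and columns $y\in[n]^J$. The density of $X\subseteq\{0,1\}^s$ is $2^{-s}|X|$. All constants in $O(\cdot)$ are absolute.

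\section{Multi-marginal optimal transport and relative ranks}\label{sec:setting}

\subsection{Mathematical setting}

Let $m,n\ge2$. We consider \emph{pairwise} costs
\begin{equation}\label{eq:cost}
\cC(x)=\sum_{i<j}C^{ij}(x_i,x_j),\qquad x\in[n]^m,
\end{equation}
with arbitrary matrices $C^{ij}\in\R^{n\times n}$. We set $C^{ji}=(C^{ij})^T$ and
\[
L=2+\eta^{-1}\sum_{i<j}\norm{C^{ij}}_\infty .
\]
Given strictly positive probability vectors $r_1,\dots,r_m\in\R^n$, the regularized problem is
\begin{equation}\label{eq:mot}
V^*=\min\bigl\{\sprod{\cC}{\cP}-\eta H(\cP)\ :\ \cP\ge0,\ r_k(\cP)=r_k\text{ for }k\in[m]\bigr\}.
\end{equation}
Its unique minimizer $\cP^*$ is a positive diagonal scaling of $\cK$~\cite{Benamou15}.

A \emph{dimension tree} is a binary tree of subsets of $[m]$ whose root is $[m]$, whose leaves are the singletons, and in which every non-leaf node is the disjoint union of its children. Nodes other than the root and the leaves are called \emph{interior}. A tensor network on this tree with bond dimensions at most $r$ has unfoldings of rank at most $r$ at all interior nodes. Tensor trains correspond to the interior nodes $[2],\dots,[m-1]$.

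\subsection{Relative rank}

The \emph{relative rank} of a matrix $A$ with positive entries is
\[
\varrho(A)=\inf\{\kappa\cdot\rank B\ :\ \kappa\ge1,\ A\le B\le\kappa A\}.
\]
We allow infinite index sets. The relative rank is invariant under transposition and under positive scalings of rows and columns. It does not increase when rows or columns are deleted or repeated. If~\eqref{eq:logerror} holds, then $\varrho(\cK^I)\le e^2\rank\tilde\cK^I$. Our results are stated in terms of $\varrho$, so they also cover approximations much cruder than~\eqref{eq:logerror}.

The only consequence of low rank that we use is a standard bound on total sensitivities~\cite{Dasgupta09,LS10}.

\begin{lemma}\label{lem:sens}
Let $A$ be a positive matrix with finitely many rows, and let $\omega$ be a positive vector. Then
\[
\sum_x\sup_y\frac{\omega(x)A(x,y)}{\sum_{x'}\omega(x')A(x',y)}\le\varrho(A).
\]
\end{lemma}
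\begin{proof}
By scaling, we may assume $\omega=1$. Let $A\le B\le\kappa A$ and $r=\rank B$. By Auerbach's lemma, the column space of $B$ has a basis $b_1,\dots,b_r$ with $\norm{b_l}_1=1$ in which the coefficients of any vector $b$ are bounded in modulus by $\norm{b}_1$. Hence
\[
\frac{A(x,y)}{\norm{A(\cdot,y)}_1}\le\kappa\frac{B(x,y)}{\norm{B(\cdot,y)}_1}\le\kappa\sum_{l=1}^r|b_l(x)|.
\]
The right-hand side does not depend on $y$, and its sum over $x$ is $\kappa r$.
\end{proof}

\section{Rank of Gibbs kernels with binary variables}\label{sec:binary}

For $N\in\R^{d\times d}$, let $A_N$ be the matrix with entries $\exp(\xi^TN\zeta)$, where $\xi,\zeta\in\{0,1\}^d$. We show that $\varrho(A_N)$ is large when $N$ has enough diagonal blocks with large singular values. No upper bound on the entries of $N$ is assumed. The idea is that a small relative rank forces many linear forms to take few values. The pigeonhole principle then removes the off-diagonal blocks, however large they are.

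Throughout this section we fix $R\ge1$ and set
\[
Q=\lceil2R\rceil,\qquad h=\log_2(8Q^2).
\]
We call $g\in\R^d$ \emph{concentrated} if some closed interval of length one contains $\sprod{g}{\zeta}$ with probability at least $2^{-h}$, for $\zeta$ uniform in $\{0,1\}^d$. The zero vector is concentrated, and $-g$ is concentrated whenever $g$ is.

\begin{lemma}\label{lem:conc}
Let $\varrho(A_N)\le R$. Every nonempty $X\subseteq\{0,1\}^d$ contains a point $\xi_0$ such that $N^T(\xi-\xi_0)$ is concentrated for at least $|X|/Q$ points $\xi\in X$.
\end{lemma}
\begin{proof}
Call $\xi,\xi'$ related if $N^T(\xi-\xi')$ is concentrated. We claim that any $Q$ distinct points $\xi_1,\dots,\xi_Q$ include two related ones. By Sinkhorn's theorem~\cite{Sinkhorn67}, the corresponding rows of $A_N$ can be scaled to have constant row sums and constant column sums. Thus there are $\omega_i>0$ such that
\[
\pi_i(\zeta)=\frac{\omega_iA_N(\xi_i,\zeta)}{\sum_j\omega_jA_N(\xi_j,\zeta)}
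\]
satisfies $\E\pi_i=1/Q$ for uniform $\zeta$. Lemma~\ref{lem:sens} gives
\[
\sum_i\E\pi_i^2\le\frac1Q\sum_i\max_\zeta\pi_i(\zeta)\le\frac RQ\le\frac12 .
\]
Since $\sum_i\pi_i=1$, there are $i\ne j$ with $\E\pi_i\pi_j\ge1/(2Q^2)$. Put $g=N^T(\xi_i-\xi_j)$ and $t=\log(\omega_j/\omega_i)$. Then
\[
\pi_i\pi_j\le\min\{\pi_i/\pi_j,\pi_j/\pi_i\}=e^{-|\sprod{g}{\zeta}-t|}.
\]
Cover $\R$ by the unit intervals centered at $t+z$, $z\in\mathbb Z$. Because $\sum_ze^{1/2-|z|}<4$, one of them contains $\sprod{g}{\zeta}$ with probability at least $1/(8Q^2)$. This proves the claim.

A maximal set of pairwise unrelated points of $X$ therefore has fewer than $Q$ elements. Every point of $X$ is related to one of these elements, so one of them can serve as $\xi_0$.
\end{proof}

The next lemma is an approximate form of an elementary inverse Littlewood--Offord argument; see~\cite{TaoVu09}.

\begin{lemma}\label{lem:values}
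Let $g$ be concentrated and let $G\subseteq[d]$ have $s\ge1$ elements. The subset sums of $(g_j)_{j\in G}$ can be covered by at most $(2s+1)^{h+1}$ intervals of length one.
\end{lemma}
\begin{proof}
Choose a maximal $Z\subseteq G$ such that the $2^{|Z|}$ subset sums of $(g_j)_{j\in Z}$ differ pairwise by more than one. Conditioning on the coordinates of $\zeta$ outside $Z$ shows that every unit interval contains $\sprod{g}{\zeta}$ with probability at most $2^{-|Z|}$. Hence $|Z|\le h$. By maximality, each $g_i$ with $i\in G$ is within one of a combination of $(g_j)_{j\in Z}$ with coefficients in $\{-1,0,1\}$. Each subset sum is thus within $s$ of a combination with integer coefficients in $[-s,s]$. There are at most $(2s+1)^h$ such combinations, and each accounts for $2s$ unit intervals.
\end{proof}

\begin{lemma}\label{lem:dense}
There is an absolute constant $c_0>0$ with the following property. Let $s$ be even, let $N\in\R^{s\times s}$, and let $X,Y\subseteq\{0,1\}^s$ have density at least $2e^{-c_0s}$. For all $\xi_0\in X$ and $\zeta_0\in Y$ there are $\xi\in X$ and $\zeta\in Y$ with
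\[
|(\xi-\xi_0)^TN(\zeta-\zeta_0)|\ge\sigma_{\min}(N)/32 .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be an orthogonal projector of rank $s/2$, and let $z$ be the difference of two independent uniform points of $\{0,1\}^s$. The entries of $z$ are independent, centered and bounded, and $\E\norm{\Pi z}_2^2=s/4$. The Hanson--Wright inequality~\cite[Theorem~1.1]{RV13} yields an absolute constant $c_0>0$ with
\[
\Pr\bigl(\norm{\Pi z}_2^2\le s/8\bigr)\le2e^{-2c_0s}.
\]
Let $u$ be the difference of two independent uniform points of $X$. By the density assumption, $\Pr(\norm{\Pi u}_2^2\le s/8)\le1/2$. Hence $\Sigma_X=\E uu^T$ satisfies $\tr(\Pi\Sigma_X)\ge s/16$. Choosing $\Pi$ to belong to the $s/2$ smallest eigenvalues of $\Sigma_X$ shows that their mean is at least $1/8$. So at least $s/2+1$ eigenvalues are at least $1/8$, and $\Sigma_X\succeq\Pi_X/8$ for an orthogonal projector $\Pi_X$ of rank $s/2+1$. Define $v$, $\Sigma_Y$ and $\Pi_Y$ in the same way from $Y$, with $v$ independent of $u$.

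We may assume that $N$ is invertible. Counting dimensions, some unit vector in the range of $\Pi_Y$ is mapped by $N$ into the range of $\Pi_X$. Therefore
\[
\E(u^TNv)^2=\tr(\Sigma_XN\Sigma_YN^T)\ge\tfrac1{64}\tr(\Pi_XN\Pi_YN^T)\ge\tfrac1{64}\sigma_{\min}(N)^2 .
\]
Some realization has $|u^TNv|\ge\sigma_{\min}(N)/8$. Finally, $u^TNv$ is a signed sum of four terms of the form $(\xi-\xi_0)^TN(\zeta-\zeta_0)$.
\end{proof}

Let $p=\lfloor2\log R\rfloor+1$, and let $s$ be the smallest positive even integer with
\begin{equation}\label{eq:s}
2Q\,(2s+1)^{(h+1)p}\le e^{c_0s}.
\end{equation}
In terms of $\lambda=\log(2R)$, we have $p,h=O(\lambda)$ and $s=O(\lambda^2\log(2+\lambda))$.

\begin{theorem}\label{thm:binary}
Let $N\in\R^{ps\times ps}$ be partitioned into $s\times s$ blocks. If each of the $p$ diagonal blocks has smallest singular value at least $32(p+3)$, then $\varrho(A_N)>R$.
\end{theorem}
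\begin{proof}
Suppose that $\varrho(A_N)\le R$.

\paragraph{Removing the off-diagonal blocks:}
For $a=1,\dots,p$ we construct $u_a,v_a\in\R^{ps}$, each a difference of two binary vectors supported in block $a$, such that $N^Tu_a$ and $Nv_a$ are concentrated and
\begin{equation}\label{eq:diag}
u_a^TNv_a\ge p+3,\qquad |u_a^TNv_b|\le1\quad\text{for }a\ne b.
\end{equation}
Assume that $u_b,v_b$ have been constructed for $b<a$. We identify $\{0,1\}^s$ with the binary vectors supported in block $a$. By Lemma~\ref{lem:values} and the pigeonhole principle, there is $X'\subseteq\{0,1\}^s$ of density at least $(2s+1)^{-(h+1)p}$ on which each form $\xi\mapsto\xi^TNv_b$, $b<a$, varies by at most one. Lemma~\ref{lem:conc} provides $\xi_0\in X\subseteq X'$ with $|X|\ge|X'|/Q$ such that $N^T(\xi-\xi_0)$ is concentrated for all $\xi\in X$.

The same argument for $N^T$ gives a set $Y$ and $\zeta_0\in Y$ such that each form $\zeta\mapsto u_b^TN\zeta$, $b<a$, varies by at most one on $Y$, and $N(\zeta-\zeta_0)$ is concentrated for all $\zeta\in Y$. By~\eqref{eq:s}, both $X$ and $Y$ have density at least $2e^{-c_0s}$. Lemma~\ref{lem:dense}, applied to the $a$th diagonal block, yields $u_a=\xi-\xi_0$ and $v_a=\zeta-\zeta_0$ with $|u_a^TNv_a|\ge p+3$. Changing the sign of $u_a$ if necessary completes the step.

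\paragraph{Bound for the rank:}
In each block, we allow only the two binary vectors whose difference is $u_a$, respectively $v_a$. The remaining row and column indices have the form $\bar\xi+\frac12\sum_a\alpha_au_a$ and $\bar\zeta+\frac12\sum_a\alpha'_av_a$, with fixed $\bar\xi,\bar\zeta$ and $\alpha,\alpha'\in\{-1,1\}^p$. Up to scalings of rows and columns, the resulting submatrix of $A_N$ is
\[
A(\alpha,\alpha')=\exp(\alpha^TW\alpha'/4),\qquad W_{ab}=u_a^TNv_b .
\]
By~\eqref{eq:diag}, $\alpha'_a(W\alpha')_a\ge4$ for all $a$ and $\alpha'$. Hence
\[
\frac{A(\alpha',\alpha')}{\sum_\alpha A(\alpha,\alpha')}=\prod_{a=1}^p\frac1{1+\exp(-\alpha'_a(W\alpha')_a/2)}\ge(1+e^{-2})^{-p}.
\]
Summing over $\alpha'$ and applying Lemma~\ref{lem:sens} gives $R\ge(2/(1+e^{-2}))^p\ge e^{p/2}>R$, a contradiction.
\end{proof}

\section{Structure of costs with a low-rank Gibbs kernel}\label{sec:inverse}

Fix a cut $(I,J)$. For $i\in I$ and $j\in J$, let
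\[
M^{ij}(u,v)=-\eta^{-1}\bigl(C^{ij}(u,v)-C^{ij}(u,1)-C^{ij}(1,v)+C^{ij}(1,1)\bigr).
\]
The \emph{interaction} between $F\subseteq I$ and $G\subseteq J$ is the matrix
\[
M_{F,G}(x,y)=\sum_{i\in F,\,j\in G}M^{ij}(x_i,y_j),\qquad x\in[n]^F,\ y\in[n]^G .
\]
We write $M=M_{I,J}$. Then $\norm{M}_\infty\le4L$, and $\exp(M)$ is obtained from $\cK^I$ by scaling rows and columns. Note that $M^{ij}(u,v)=0$ if $u=1$ or $v=1$. By padding multi-indices with ones, we regard each $M_{F,G}$ as a submatrix of $M$.

We call the pair $(F,G)$ \emph{$(k,D)$-simple} if $\norm{M_{F,G}-B}_\infty\le D$ for some matrix $B$ of rank at most $k$. This property passes to subsets of $F$ and $G$, and it holds when $F$ or $G$ is empty. It is also subadditive. If $G,G'$ are disjoint, $(F,G)$ is $(k,D)$-simple and $(F,G')$ is $(k',D')$-simple, then $(F,G\cup G')$ is $(k+k',D+D')$-simple. The same holds in the first argument.

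\begin{theorem}\label{thm:inverse}
There is an absolute constant $c$ with the following property. Let $\cC$ be a pairwise cost, let $\eta>0$, and let $(I,J)$ be a cut with $\varrho(\cK^I)\le R$. Put $w=c\log^{10}(2R)$. Then there are $S\subseteq I$ and $T\subseteq J$ with $|S|+|T|\le w$ such that $(I\setminus S,J\setminus T)$ is $(w,w)$-simple.
\end{theorem}

Since $C^{ij}$ and $-\eta M^{ij}$ differ by functions of one variable, this is the decomposition stated in the introduction. Two lemmas reduce it to Theorem~\ref{thm:binary}. The first resembles K\H{o}nig's theorem on matchings and vertex covers. Its proof applies the moving-knife procedure of fair division~\cite{DS61} twice.

\begin{lemma}\label{lem:knife}
Let $q\ge1$ be an integer and let $k,D\ge0$. At least one of the following holds.
\begin{enumerate}[a)]
\item There are $S\subseteq I$ and $T\subseteq J$ with $|S|+|T|<q^2$ such that $(I\setminus S,J\setminus T)$ is $(q^2k,q^2D)$-simple.
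\item There are disjoint $F_1,\dots,F_q\subseteq I$ and disjoint $G_1,\dots,G_q\subseteq J$ such that no pair $(F_a,G_a)$ is $(k,D)$-simple.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $F\subseteq I$ \emph{thin} if $(F,J\setminus T_F)$ is $(qk,qD)$-simple for some $T_F\subseteq J$ with $|T_F|<q$. Add the elements of $I$ one at a time to an initially empty group. Whenever the group ceases to be thin, close it and open a new one.

Suppose that fewer than $q$ groups are closed, and let $S$ consist of their last elements. Then $I\setminus S$ is a disjoint union of at most $q$ thin sets $F$. Let $T$ be the union of their sets $T_F$. We have $|S|+|T|\le(q-1)+q(q-1)<q^2$, and a) follows from subadditivity.

Otherwise there are disjoint sets $F_1,\dots,F_q$ that are not thin. Now add the elements of $J$ one at a time to an initially empty group $G$. Whenever $(F_a,G)$ fails to be $(k,D)$-simple for some unmatched index $a$, match one such index by setting $G_a=G$, and open a new group. If all indices are matched, then b) holds. Suppose that an index $a$ is never matched, and let $T$ consist of the last elements of the closed groups. Then $|T|<q$, and $J\setminus T$ is a disjoint union of at most $q$ sets $G$ for which $(F_a,G)$ is $(k,D)$-simple. This makes $F_a$ thin, a contradiction.
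\end{proof}

The second lemma uses the maximal volume principle~\cite{GT01}, restricted to one row or column per group.

\begin{lemma}\label{lem:maxvol}
Let $D>0$. Let $F_1,\dots,F_{2s}\subseteq I$ be disjoint, let $G_1,\dots,G_{2s}\subseteq J$ be disjoint, and assume that no pair $(F_a,G_a)$ is $(s,D)$-simple. Then $M$ has an $s\times s$ submatrix $N$ with $\sigma_{\min}(N)\ge D/s$ whose rows come from $s$ different sets $[n]^{F_a}$ and whose columns come from $s$ different sets $[n]^{G_b}$.
\end{lemma}
\begin{proof}
For $0\le t\le s$, consider the $t\times t$ submatrices $N$ that use at most one row from each $[n]^{F_a}$ and at most one column from each $[n]^{G_b}$. Choose $t$ and $N$ to maximize $D^{-t}|\det N|$, where the empty determinant is one. Then $\det N\ne0$. Denote the selected rows and columns by $X$ and $Y$.

If $t<s$, there is an index $a$ for which neither $F_a$ nor $G_a$ is used. Appending a row $x\in[n]^{F_a}$ and a column $y\in[n]^{G_a}$ multiplies the determinant by
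\[
M(x,y)-M(x,Y)N^{-1}M(X,y).
\]
By maximality, this number has modulus at most $D$ for all such $x,y$. So $(F_a,G_a)$ is $(t,D)$-simple, which is excluded. Hence $t=s$. Again by maximality, all minors of $N$ of order $s-1$ have modulus at most $|\det N|/D$. Cramer's rule gives $\norm{N^{-1}}_\infty\le1/D$, so the spectral norm of $N^{-1}$ is at most $s/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Take $p$ and $s$ from Section~\ref{sec:binary}, and apply Lemma~\ref{lem:knife} with
\[
q=2ps,\qquad k=s,\qquad D=32s(p+3).
\]
With $\lambda=\log(2R)$, each of $q^2$, $q^2k$ and $q^2D$ is $O(\lambda^9\log^3(2+\lambda))=O(\lambda^{10})$. Alternative a) thus gives the assertion, and it remains to exclude b).

Divide the $2ps$ pairs from b) into $p$ bundles of $2s$ pairs, and apply Lemma~\ref{lem:maxvol} to each bundle. We obtain rows $x^1,\dots,x^{ps}$ belonging to disjoint subsets of $I$, and columns $y^1,\dots,y^{ps}$ belonging to disjoint subsets of $J$. The matrix $N=(M(x^a,y^b))_{a,b}$ satisfies the assumption of Theorem~\ref{thm:binary}, so $\varrho(A_N)>R$.

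For $\xi\in\{0,1\}^{ps}$, let $x(\xi)$ agree with $x^a$ on the $a$th subset whenever $\xi_a=1$, and let all its other entries be one. Define $y(\zeta)$ in the same way. Since the cost is pairwise, $M(x(\xi),y(\zeta))=\xi^TN\zeta$. Thus $A_N$ is a submatrix of $\exp(M)$, and $\varrho(A_N)\le\varrho(\cK^I)\le R$. This is a contradiction.
\end{proof}

\begin{rmrk}
All three parts of the decomposition are needed. The kernel $(u-v)^2+t$ from the introduction, with $m=2$, large $n$ and small $t$, requires a deletion. For binary variables and $|I|=|J|$, the interaction $\tau(\sum_i\xi_i)(\sum_j\zeta_j)$ gives a kernel of rank at most $m$, and it requires the low-rank part when $m$ and $\tau$ are large. A tiny generic interaction requires the remainder. Moreover, $\tau\sum_{a=1}^d\xi_a\zeta_a$ with large $\tau$ has relative rank at most $R=2^d$ and requires $w\ge d/2$. So the exponent $10$ cannot be replaced by a number below one.
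\end{rmrk}

\section{Solving the transport problem without a kernel approximation}\label{sec:algorithm}

The proof of Theorem~\ref{thm:inverse} searches exponentially large matrices, and we do not attempt to compute the decomposition. We only use it to bound the number of samples in a Monte Carlo method. Operations are counted in real arithmetic, with unit cost for $\exp$, $\log$ and uniform random numbers.

\subsection{Convex relaxation of an unfolding}

For a cut $(I,J)$ and $T\subseteq J$, let $\mathcal Y_T$ be the set of tuples $\nu=(\nu_j)_{j\in J}$ of probability vectors in $\R^n$ such that $\nu_j$ is a coordinate vector for all $j\in T$. Define
\[
A_{I,T}(x,\nu)=\exp\Bigl(-\eta^{-1}\sum_{i\in I,\,j\in J}\sum_{v=1}^nC^{ij}(x_i,v)\,\nu_j(v)\Bigr),\qquad x\in[n]^I,\ \nu\in\mathcal Y_T .
\]
We identify $y\in[n]^J$ with a tuple of coordinate vectors. Up to scalings, $\cK^I$ is then a submatrix of $A_{I,T}$. Enlarging $T$ deletes columns, so it does not increase $\varrho(A_{I,T})$.

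\begin{lemma}\label{lem:converse}
If $(I\setminus S,J\setminus T)$ is $(k,D)$-simple and $D\ge1$, then
\[
\varrho(\cK^I)\le\varrho(A_{I,T})\le n^{|S|+|T|}(10L)^ke^{6D}.
\]
\end{lemma}
\begin{proof}
Put $M'=M_{I\setminus S,J\setminus T}$, and let $\norm{M'-B}_\infty\le D$ with $\rank B\le k$. The rows of $B$ lie in a ball of radius $4L+D$ in a normed space of dimension at most $k$. By comparing volumes, a maximal $D$-separated set of rows has at most $(1+2(4L+D)/D)^k\le(10L)^k$ elements. Each row index $x'$ has a representative $\bar x$ in this set with $\norm{M'(x',\cdot)-M'(\bar x,\cdot)}_\infty\le3D$.

Extend all interactions to $\nu$ by averaging over $y\sim\bigotimes_j\nu_j$. The last inequality is preserved. Writing $x=(x_S,x')$, the matrix $A_{I,T}$ is, up to scalings, the exponential of
\[
M_{S,J}(x_S,\nu)+M_{I\setminus S,T}(x',\nu_T)+M'(x',\nu_{J\setminus T}).
\]
Replacing $x'$ by $\bar x$ in the last term changes the exponent by at most $3D$. After this replacement, the exponential has rank one on each block with fixed $x_S$, $\bar x$ and $\nu_T$. There are at most $n^{|S|+|T|}(10L)^k$ such blocks.
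\end{proof}

\begin{rmrk}
Theorem~\ref{thm:inverse} and Lemma~\ref{lem:converse} together give a characterization. For a family of pairwise costs with $n$ and $L$ quasi-polynomial in $m$, the relative rank $\varrho(\cK^I)$ is quasi-polynomial if and only if the conclusion of Theorem~\ref{thm:inverse} holds with $w$ polylogarithmic in $m$.
\end{rmrk}

We call the cost \emph{quadratic} if $C^{ij}(u,v)=q_{ij}(z_{iu},z_{jv})$ for points $z_{iu}\in\R^d$ and polynomials $q_{ij}$ of degree at most two. This includes weighted squared Euclidean distances on any graph and in any dimension. Let $\Omega_i$ be the convex hull of $z_{i1},\dots,z_{in}$, and let $\cK_\Omega(z)=\exp(-\eta^{-1}\sum_{i<j}q_{ij}(z_i,z_j))$ on $\Omega_1\times\dots\times\Omega_m$. Apart from functions of one variable, $q_{ij}$ is bilinear. Up to scalings, $A_{I,\emptyset}(x,\nu)$ is therefore the value of $\cK_\Omega$ at the points $z_{ix_i}$, $i\in I$, and $\sum_v\nu_j(v)z_{jv}\in\Omega_j$, $j\in J$. Consequently,
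\begin{equation}\label{eq:quadratic}
\varrho(A_{I,\emptyset})\le\varrho(\cK_\Omega^I).
\end{equation}

For any pairwise cost and a fixed dimension tree, we set
\[
\Lambda=\max_{I\text{ interior}}\ \min_{T\subseteq[m]\setminus I}\ \max\bigl\{(mn)^{|T|},\varrho(A_{I,T})\bigr\},
\]
with $\Lambda=1$ if there is no interior node.

\subsection{Estimating marginals}

Given positive vectors $\gamma_k$, let $\cW(x)=\cK(x)\prod_k\gamma_k(x_k)$. Algorithm~\ref{alg:sample} computes a sparse estimate of $\cW$. It has the form of divide-and-conquer sequential Monte Carlo~\cite{Lindsten17}, but it resamples according to sensitivities in the sense of~\cite{LS10}. For a nonzero tensor $U\ge0$ on $[n]^I$, these are
\[
\psi_T(x)=\max_{\nu\in\mathcal Y_T}\frac{U(x)A_{I,T}(x,\nu)}{\sum_{x'}U(x')A_{I,T}(x',\nu)} .
\]
We write $e_x$ for the tensor whose only nonzero entry is a one at $x$.

\begin{algorithm}[H]
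\caption{Sparse estimate of a scaled Gibbs kernel}\label{alg:sample}
\begin{algorithmic}[1]
\State \textbf{Input:} matrices $C^{ij}$, $\eta$, dimension tree, vectors $\gamma_k$, tolerance $\delta\in(0,1]$
\State \textbf{Output:} sparse tensor $\hat\cW\ge0$
\State $W_{\{k\}}=\gamma_k$ for $k\in[m]$
\For{each node $I$ with children $I',I''$, from the leaves upwards}
\State $U(x)=W_{I'}(x_{I'})\,W_{I''}(x_{I''})\exp\bigl(-\eta^{-1}\sum_{i\in I',j\in I''}C^{ij}(x_i,x_j)\bigr)$\label{ln:merge}
\If{$I=[m]$} \Return $\hat\cW=U$\EndIf
\For{$T\subseteq[m]\setminus I$ in order of increasing size}
\State compute $\hat\psi$ with $\psi_T\le\hat\psi\le2\psi_T$, and set $\Psi=\sum_x\hat\psi(x)$\label{ln:sens}
\If{$\Psi\le2(mn)^{|T|}$} leave the inner loop\EndIf
\EndFor
\State draw $x^1,\dots,x^\ell$ independently from $\hat\psi/\Psi$, where $\ell=\lceil2m\Psi/\delta^2\rceil$
\State $W_I=\frac\Psi\ell\sum_{a=1}^\ell\frac{U(x^a)}{\hat\psi(x^a)}\,e_{x^a}$\label{ln:resample}
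\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sample}
Algorithm~\ref{alg:sample} uses $(mnL\Lambda/\delta)^{O(1)}$ operations. For every tensor $f$ with $\norm{f}_\infty\le1$,
\[
\E\,\sprod{f}{\hat\cW-\cW}^2\le\delta^2\norm{\cW}_1^2 .
\]
\end{lemma}
\begin{proof}
We treat the two assertions separately.

\paragraph{Number of operations:}
Fix an interior node $I$, and let $J=[m]\setminus I$ and $t=\lceil\log_{mn}\Lambda\rceil$. If $t\le|J|$, some $T$ of size $t$ has $\varrho(A_{I,T})\le\Lambda$. Lemma~\ref{lem:sens}, applied on the support of $U$, gives $\Psi\le2\Lambda\le2(mn)^t$ for this $T$. The stopping test also holds for $T=J$, because $\mathcal Y_J$ has $n^{|J|}$ elements. In either case, the inner loop ends with $|T|\le t$. Since $(mn)^t\le mn\Lambda$, it examines polynomially many sets, and $\Psi\le2mn\Lambda$ on exit. Hence every $W_I$ and every $U$ has polynomially many nonzero entries.

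To execute line~\ref{ln:sens} for $x$ in the support of $U$, we enumerate the $n^{|T|}$ choices of $\nu_T$. For each of them, the negative logarithm of the quotient defining $\psi_T(x)$ is the logarithm of a sum of exponentials of affine functions of $\nu_{J\setminus T}$. It is convex, and its partial derivatives have modulus at most $2L$. The projected subgradient method minimizes it over the product of simplices up to an additive error $\log2$ in $O(m^2nL^2)$ steps. Twice the largest quotient found is a valid $\hat\psi(x)$.

\paragraph{Variance:}
At any time, the nodes that have been processed but not yet merged partition $[m]$. Define the current estimate of $\cW$ as the product of their tensors and of the factors $\exp(-C^{ij}/\eta)$ for $i,j$ in different parts. It equals $\cW$ at the start and $\hat\cW$ at the end, and line~\ref{ln:merge} leaves it unchanged. Let $\cW_b$ be its value after $b$ executions of line~\ref{ln:resample}, and let $Z_b=\norm{\cW_b}_1$.

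Condition on everything before the $b$th resampling. Then $\cW_{b-1}(x,y)=U(x)A_{I,T}(x,y)O(y)$ for a known tensor $O\ge0$. Put $g(x)=\sum_yf(x,y)\cW_{b-1}(x,y)$. By the definition of $\psi_T$,
\[
|g(x)|\le\sum_yO(y)\,\hat\psi(x)\sum_{x'}U(x')A_{I,T}(x',y)=\hat\psi(x)Z_{b-1}.
\]
The number $\sprod{f}{\cW_b}$ is the mean of $\ell$ independent copies of $\Psi g(x)/\hat\psi(x)$. Each copy has expectation $\sprod{f}{\cW_{b-1}}$ and second moment
\[
\Psi\sum_x\frac{g(x)^2}{\hat\psi(x)}\le\Psi Z_{b-1}\sum_x|g(x)|\le\Psi Z_{b-1}^2 .
\]
So $\sprod{f}{\cW_b}$ is a martingale whose increments have conditional variance at most $\theta Z_{b-1}^2$, where $\theta=\delta^2/(2m)$. Taking $f=1$ gives $\E Z_b^2\le(1+\theta)^bZ_0^2$. There are at most $m$ increments, so their variances sum to at most $((1+\theta)^m-1)Z_0^2\le\delta^2Z_0^2$.
\end{proof}

\subsection{Computing the transport plan}

For $\beta=(\beta_1,\dots,\beta_m)\in\R^{mn}$, define
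\[
\cP_\beta(x)=\frac1{Z(\beta)}\,\cK(x)\prod_{k=1}^mr_k(x_k)e^{\beta_k(x_k)},
\]
where $Z(\beta)$ normalizes the total mass to one.

\begin{theorem}\label{thm:solver}
There is a randomized algorithm that takes a pairwise cost~\eqref{eq:cost}, $\eta>0$, the marginals, a dimension tree and $\eps\in(0,1)$. It returns $\beta$, a number $\hat V$ and a feasible plan $\hat\cP$, stored as a sparse tensor plus a tensor of rank at most one. With probability at least $1-\eps$,
\[
\norm{\cP_\beta-\cP^*}_1\le\eps,\qquad|\hat V-V^*|\le\eps\eta,\qquad|\sprod{\cC}{\hat\cP-\cP^*}|\le\eps\eta .
\]
It uses $(mnL\Lambda/\eps)^{O(1)}$ operations. In particular, the following bounds hold, although $R$ is not part of the input.
\begin{enumerate}[a)]
\item If $\varrho(\cK^I)\le R$ at all interior nodes, the number of operations is $(mnL)^{O(\log^{10}(2R))}\eps^{-O(1)}$.
\item If the cost is quadratic and $\varrho(\cK_\Omega^I)\le R$ at all interior nodes, it is $(mnLR/\eps)^{O(1)}$.
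\end{enumerate}
\end{theorem}
\begin{proof}
In case a), Theorem~\ref{thm:inverse} and Lemma~\ref{lem:converse} give $\Lambda\le(mnL)^{O(\log^{10}(2R))}$. In case b), inequality~\eqref{eq:quadratic} gives $\Lambda\le R$. It remains to construct the algorithm, for which we use projected gradient descent with estimated marginals.

\paragraph{Dual problem:}
The function $\Phi(\beta)=\log Z(\beta)-\sum_k\sprod{\beta_k}{r_k}$ is convex, and its gradient has the blocks $r_k(\cP_\beta)-r_k$. Write $\cP^*=\cP_{\beta^*}$. The $k$th marginal constraint says that $e^{-\beta_k^*(u)}$ is proportional to
\[
\sum_{x:\,x_k=u}\cK(x)\prod_{l\ne k}r_l(x_l)e^{\beta_l^*(x_l)} .
\]
Since $e^{-L}\le\cK\le e^L$, the entries of $\beta^*_k$ differ by at most $2L$. After adding constants, we may assume $\beta^*\in[-L,L]^{mn}$. Direct substitution gives
\begin{equation}\label{eq:dual}
\mathrm{KL}(\cP^*\,\|\,\cP_\beta)=\Phi(\beta)-\Phi(\beta^*),\qquad V^*=-\eta\Phi(\beta^*)-\eta\sum_kH(r_k),
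\end{equation}
where $\mathrm{KL}$ denotes the relative entropy.

\paragraph{Accuracy of the estimates:}
Set
\[
\eps_1=\frac\eps{10mL},\quad\eps_2=\frac{\eps_1^2}{16mnL},\quad t_*=\Bigl\lceil\frac{32nm^2L^2}{\eps_1^4}\Bigr\rceil,\quad\delta^2=\frac{\eps\,\eps_2^2}{(t_*+1)(mn+2)} .
\]
We call Algorithm~\ref{alg:sample} a total of $t_*+1$ times, with fresh randomness and with $\gamma_k(u)=r_k(u)e^{\beta_k(u)}$ for the current $\beta$. Consider the $mn+2$ test tensors $f$ given by $1$, $\cC/(\eta L)$ and the indicators of $\{x_k=u\}$. By Lemma~\ref{lem:sample}, Chebyshev's inequality and a union bound, with probability at least $1-\eps$ we have $|\sprod{f}{\hat\cW-\cW}|\le\eps_2Z(\beta)$ for all calls and all test tensors. We assume this from now on. Then $\hat Z=\norm{\hat\cW}_1$ and $\cP'=\hat\cW/\hat Z$ satisfy
\begin{equation}\label{eq:oracle}
|\log\hat Z-\log Z(\beta)|\le2\eps_2,\qquad|\sprod{f}{\cP'-\cP_\beta}|\le2\eps_2 .
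\end{equation}

\paragraph{Iteration:}
Start from $\beta^{(0)}=0$. Let $g^{(t)}$ have the blocks $r_k(\cP')-r_k$ computed at $\beta^{(t)}$. Let $\beta^{(t+1)}$ be the projection of $\beta^{(t)}-\tau g^{(t)}$ onto $[-L,L]^{mn}$, where $\tau=L\sqrt{n/(2t_*)}$. Since $\norm{g^{(t)}}_2^2\le2m$,
\[
2\tau\sprod{g^{(t)}}{\beta^{(t)}-\beta^*}\le\norm{\beta^{(t)}-\beta^*}_2^2-\norm{\beta^{(t+1)}-\beta^*}_2^2+2m\tau^2 .
\]
By~\eqref{eq:oracle}, replacing $g^{(t)}$ by $\nabla\Phi(\beta^{(t)})$ changes the inner product by at most $4mnL\eps_2$. We return the average $\beta$ of $\beta^{(0)},\dots,\beta^{(t_*-1)}$. Summing over $t$ and using convexity yields
\[
\Phi(\beta)-\Phi(\beta^*)\le Lm\sqrt{2n/t_*}+4mnL\eps_2\le\eps_1^2/2 .
\]
By~\eqref{eq:dual} and Pinsker's inequality, $\norm{\cP_\beta-\cP^*}_1\le\eps_1$.

\paragraph{Value and rounding:}
The last call is made at $\beta$. We set $\hat V=-\eta\bigl(\log\hat Z-\sum_k\sprod{\beta_k}{r_k}+\sum_kH(r_k)\bigr)$, so that $|\hat V-V^*|\le\eta(\eps_1^2/2+2\eps_2)\le\eps\eta$. The sparse tensor $\cP'$ has total marginal error
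\[
\sum_k\norm{r_k(\cP')-r_k}_1\le m\eps_1+2mn\eps_2\le2m\eps_1 .
\]
We round it as in~\cite{AWR17,Lin22}. For $k=1,\dots,m$, scale every slice in mode $k$ whose mass exceeds its target down to that target. This removes a total mass $\mu\le2m\eps_1$. The deficits of the marginals are now non-negative vectors of mass $\mu$. If $\mu>0$, add their outer product divided by $\mu^{m-1}$. The result $\hat\cP$ is feasible, and $\norm{\hat\cP-\cP'}_1\le4m\eps_1$. Together with~\eqref{eq:oracle}, this gives
\[
|\sprod{\cC}{\hat\cP-\cP^*}|\le\eta L(4m\eps_1+2\eps_2+\eps_1)\le\eps\eta .
\]
The operation count follows from Lemma~\ref{lem:sample}.
\end{proof}

\begin{rmrk}
Since $0\le H(\cP)\le m\log n$, the plan $\hat\cP$ solves the unregularized problem up to an error $\eta(m\log n+\eps)$. A small error requires a small $\eta$. The exponent in a) does not deteriorate in this regime, provided that the rank assumption holds at the chosen $\eta$.
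\end{rmrk}

\begin{rmrk}
Theorem~\ref{thm:solver} is unlikely to extend to costs of every fixed order. Let $x\in\{-1,1\}^m$, take uniform marginals, and put $\eta=1/(10m)$ and $\tau=20m^{3/2}$. Let $\cC(x)=-\sprod{\mathcal G}{x^{\otimes8}}/(\tau m^4)$, where $\mathcal G$ is a standard Gaussian tensor, with or without an added spike $\tau(z/\sqrt m)^{\otimes8}$ for an unknown $z\in\{-1,1\}^m$. With high probability, the noise contributes at most $\eta$ to every entry of $\cC$. The spike contributes a function of $\sprod{z}{x}$, so $\varrho(\cK^I)\le e^2(m+1)$ for every cut in both cases. We have $V^*\le-1+\eta$ with the spike and $V^*\ge-\eta-\frac1{10}\log2$ without it. A solver would thus detect the spike. For $\tau$ polynomially smaller than $m^2$, the best known methods for this task need time $\exp(m^{\Omega(1)})$~\cite{WEM19}. This is evidence of hardness and not a proof.
\end{rmrk}

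\section{Conclusion}\label{sec:conclusion}

For pairwise costs, a Gibbs kernel of low relative rank always comes from a small separator, a low-rank interaction and a small remainder. The size of each is polylogarithmic in the rank, whatever the regularization. This turns the existence of a low-rank tree tensor network approximation into an algorithm for the transport problem.

Several questions remain. The best exponent in Theorem~\ref{thm:inverse} lies between $1$ and $10$. We do not know whether the running time in Theorem~\ref{thm:solver}~a) can be made polynomial in $R$ for all pairwise costs, and we assume that a dimension tree is given. Finally, the polynomials in our operation counts have high degree, and we have not tested the algorithm numerically.

\begin{thebibliography}{99}\small
\bibitem{Altschuler19} J.~Altschuler, F.~Bach, A.~Rudi, and J.~Niles-Weed, \emph{Massively scalable Sinkhorn distances via the Nystr\"om method}, NeurIPS, 2019.
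\bibitem{ABhard} J.~M. Altschuler and E.~Boix-Adser\`a, \emph{Hardness results for multimarginal optimal transport problems}, Discrete Optim., 42 (2021).
\bibitem{AB} J.~M. Altschuler and E.~Boix-Adser\`a, \emph{Polynomial-time algorithms for multimarginal optimal transport problems with structure}, Math. Program., 199 (2023).
\bibitem{AWR17} J.~Altschuler, J.~Weed, and P.~Rigollet, \emph{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration}, NeurIPS, 2017.
\bibitem{Austin19} T.~Austin, \emph{The structure of low-complexity Gibbs measures on product spaces}, Ann. Probab., 47 (2019).
\bibitem{Benamou15} J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e, \emph{Iterative Bregman projections for regularized transportation problems}, SIAM J. Sci. Comput., 37 (2015).
\bibitem{Dasgupta09} A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar, and M.~W. Mahoney, \emph{Sampling algorithms and coresets for $\ell_p$ regression}, SIAM J. Comput., 38 (2009).
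\bibitem{DS61} L.~E. Dubins and E.~H. Spanier, \emph{How to cut a cake fairly}, Amer. Math. Monthly, 68 (1961).
\bibitem{Eldan18} R.~Eldan, \emph{Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations}, Geom. Funct. Anal., 28 (2018).
\bibitem{GT01} S.~A. Goreinov and E.~E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math., 280 (2001).
\bibitem{Haasler21} I.~Haasler, R.~Singh, Q.~Zhang, J.~Karlsson, and Y.~Chen, \emph{Multi-marginal optimal transport and probabilistic graphical models}, IEEE Trans. Inform. Theory, 67 (2021).
\bibitem{KLR} F.~Koehler, H.~Lee, and A.~Risteski, \emph{Sampling approximately low-rank Ising models: MCMC meets variational methods}, COLT, 2022.
\bibitem{LS10} M.~Langberg and L.~J. Schulman, \emph{Universal $\eps$-approximators for integrals}, SODA, 2010.
\bibitem{Lin22} T.~Lin, N.~Ho, M.~Cuturi, and M.~I. Jordan, \emph{On the complexity of approximating multimarginal optimal transport}, J. Mach. Learn. Res., 23 (2022).
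\bibitem{Lindsten17} F.~Lindsten, A.~M. Johansen, C.~A. Naesseth, B.~Kirkpatrick, T.~B. Sch\"on, J.~A.~D. Aston, and A.~Bouchard-C\^ot\'e, \emph{Divide-and-conquer with sequential Monte Carlo}, J. Comput. Graph. Statist., 26 (2017).
\bibitem{RV13} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab., 18 (2013).
\bibitem{Savostyanov14} D.~V. Savostyanov, \emph{Quasioptimality of maximum-volume cross interpolation of tensors}, Linear Algebra Appl., 458 (2014).
\bibitem{Sinkhorn67} R.~Sinkhorn, \emph{Diagonal equivalence to matrices with prescribed row and column sums}, Amer. Math. Monthly, 74 (1967).
\bibitem{SK} C.~Str\"ossner and D.~Kressner, \emph{Low-rank tensor approximations for solving multi-marginal optimal transport problems}, arXiv:2202.07340, 2022.
\bibitem{Sui26} Y.~Sui, J.~Zhang, and Y.~Tang, \emph{Intrinsic interaction geometry controls the low-rank complexity of softmax attention}, arXiv:2608.28150, 2026.
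\bibitem{TaoVu09} T.~Tao and V.~Vu, \emph{Inverse Littlewood--Offord theorems and the condition number of random discrete matrices}, Ann. of Math., 169 (2009).
\bibitem{WEM19} A.~S. Wein, A.~El~Alaoui, and C.~Moore, \emph{The Kikuchi hierarchy and tensor PCA}, FOCS, 2019.
\end{thebibliography}

\end{document}
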